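# Pulse Shapes for which Interlacing Certifies Optimality in the Bergman Minimal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rectangular insulin pulse that respects a lower bound on plasma glucose gives the lowest peak among such pulses if the response visits its maximum and the bound alternately four times. We determine all non-negative shapes $\varphi$ of finite duration with this property, when dose, delivery time and duration are unrestricted. The test is valid for every meal if and only if $\varphi$ is unimodal and, on each flank, $\varphi/|\varphi'|$ is convex and vanishes at the outer end. If an injection is added at the start of the pulse, five extrema are needed. For shapes with no initial atom of their own, five suffice exactly when $\varphi$ is constant, or decreasing with $\varphi/|\varphi'|$ concave. Only the tapers $(1-t)^p$, $p\ge0$, meet both conditions.

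## I. Introduction

An insulin pump can spread the bolus for a meal over several hours. The aim is to keep the peak glucose concentration low without causing hypoglycaemia. Since the parameters of an individual are poorly known, it is useful to have conditions for optimality that can be read from the glucose curve alone.

Such conditions have been obtained for the Bergman minimal model [4], [5]:

$$
\begin{aligned}
\dot z&=-dz+dk(\bar u+u), &\qquad \dot y&=-cy+cz,\\
\dot x&=-ax+aby, &\qquad \dot g&=-(x+G)g+w .
\end{aligned}\tag{1}
$$

The constants $a,b,c,d,k,G$ are positive, and:

- $\bar u$ and $u$ are the basal and bolus inputs;
- $z$, $y$ and $x$ are the subcutaneous insulin, plasma insulin and insulin effectiveness;
- $g$ is the plasma glucose concentration;
- $w$ is the endogenous production $E>0$ plus the absorption from meals.

Townsend, Seron and Goodwin [2] minimised the peak of $g$, subject to $g\ge\lambda$, over rectangular pulses of fixed duration. Their test asks for three interlaced extrema. Townsend and Seron [1] freed the duration and obtained a test with four. They also showed that successively better pulses are nested. A fixed total dose and the Magdelaine model were treated in [3], and related limitations for linear positive systems are given in [6]. The arguments of [1]–[3] rest on counting the intersections of rectangles.

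We ask what is special about the rectangle. Replace it by any non-negative profile $\varphi$ on $[0,1]$, again tuned by dose, delivery time and duration. For every choice of the constants in (1), and every $\lambda$ between zero and the steady state, we prove the following.

1. Four interlaced extrema certify optimality for every meal if and only if $\varphi$ has *convex flanks*, a convexity condition on $\varphi/|\varphi'|$ (Theorem 14). For these shapes the nesting persists, and the lowest attainable peak is a quasi-convex function of the duration (Theorem 16).
2. A *dual-wave* bolus [7] is an injection followed at once by a pulse. If $\varphi$ has no initial atom, five extrema certify optimality among dual waves if and only if $\varphi$ is constant, or decreasing with $\varphi/|\varphi'|$ *concave* (Theorem 18). This includes the rectangular dual wave used in pumps.
3. The rectangle is a borderline case. Trapezoids and raised cosines satisfy the four-point test, but a rectangle with an arbitrarily slightly tilted top does not. There are also log-concave shapes, arbitrarily close to the rectangle, for which no finite number of extrema suffices (Section VI).

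The negative statements use pulses and meals that may be long and large. We do not claim that these are physiological.

The link between alternation and sign changes is classical in non-linear Chebyshev approximation [8], [9], and Theorem 8 is its counterpart for (1). Lemma 5 is the usual variation-diminishing argument [10]. It is also classical that multiples of the translates of a density cross at most once exactly when it is log-concave [10], [11], and pairs of densities with a unimodal ratio were studied by Whitt [12]. To our knowledge the two classifications, which involve dilations as well as translations, are new.

### Notation

We write $t'$ and $\tau$ for the delivery time and duration, $g_u$ for the response to $u$, and $\gamma(u):=\sup_t g_u(t)$. The unit impulse at $s$ is $\delta_s$. For sets, $I<J$ means that $I$ lies to the left of $J$. A function $f$ is *quasi-concave* if $f(t_2)\ge\min\{f(t_1),f(t_3)\}$ whenever $t_1<t_2<t_3$, and *quasi-convex* if $-f$ is quasi-concave.

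## II. Assumptions and Preliminaries

The system starts in the steady state given by $\bar u\ge 0$ and $w=E$. Thus $g(0)=g_0:=E/h_0$, where $h_0:=G+bk\bar u$. The constants and $\lambda\in(0,g_0)$ are fixed throughout.

A *meal* is a bounded measurable $w\ge E$ that tends to $E$ at infinity. A *bolus* is a non-zero finite positive measure with compact support in $[0,\infty)$. We identify a measure with its density when it has one. A *family* is a set of boluses closed under positive multiples.

Let $K$ be the impulse response from $u$ to $x$. It is $C^1$, zero for $t\le0$ and positive for $t>0$, and both $K$ and $K'$ decay exponentially. Put $x_\mu:=K*\mu$ for a signed measure $\mu$, and $h_u:=h_0+x_u$. Then $\dot g_u=-h_ug_u+w$, and $\Delta:=g_u-g_v$ satisfies

$$\dot\Delta+h_v\Delta=g_u\,x_{v-u},\qquad\Delta(0)=0.\tag{2}$$

**Definition 1 (Optimal Input).** A bolus $u$ is *safe* if $g_u\ge\lambda$, and *proper* if $g_u$ also attains $\lambda$. A safe $u\in\mathcal F$ is *optimal* in the family $\mathcal F$ if $\gamma(u)\le\gamma(v)$ for all safe $v\in\mathcal F$. Unlike [1], we do not require uniqueness.

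**Definition 2 (Interlacing).** A safe $u$ has *$n$ interlaced extrema* if $g_u$ takes the values $\gamma(u)$ and $\lambda$ alternately at some times $t_1<\dots<t_n$. Their *pattern* is the word with $+$ for $\gamma(u)$ and $-$ for $\lambda$.

The *$n$-point test is valid* on $\mathcal F$ if, for every meal, every safe $u\in\mathcal F$ with $n$ interlaced extrema is optimal in $\mathcal F$. We denote the least such $n\ge2$ by $\nu(\mathcal F)$, and put $\nu(\mathcal F)=\infty$ if there is none.

The patterns ${-}{+}{-}$ and ${+}{-}{+}$ correspond to the $\lambda$-optimal and $\gamma$-optimal inputs of [1].

**Definition 3 (Sign Words).** A signed measure $\mu$ with Jordan parts $\mu^\pm$ *shows* the word $\sigma_1\cdots\sigma_n$ if there are $s_1<\dots<s_n$ with $s_i\in\operatorname{supp}\mu^{\sigma_i}$. It has an *$n$-alternation* if it shows an alternating word of length $n$.

It suffices that $\sigma_i\mu(I_i)>0$ for some intervals $I_1<\dots<I_n$. An equivalent condition is that $\sigma_i\int f_i\,d\mu>0$ for some smooth $f_i\ge0$ with disjoint, ordered, compact supports. Hence, if a distributional limit shows a word, its approximants eventually do.

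**Lemma 4.** *Fix a meal, and let the bolus $u$ start at $t'$. Then:*

1. *$0<g_u\le\sup w/h_0$ and $g_u(t)\to g_0$. Moreover $\|g_u-g_v\|_\infty\le C\|x_{u-v}\|_\infty$, with $C$ independent of $u$ and $v$.*
2. *For $t\le t'$ we have $g_{Au}(t)\ge g_0$. For $t>t'$, $g_{Au}(t)$ decreases strictly to $0$ as $A$ increases.*
3. *Exactly one positive multiple of $u$ is proper.*

*Proof.* Parts 1 and 2 follow from (2) and the formula

$$g_u(t)=g_0e^{-\int_0^th_u}+\int_0^te^{-\int_s^th_u}w(s)\,ds .$$

They imply that $\inf_t g_{Au}(t)$ falls continuously from $g_0$ to $0$ as $A$ increases, and does so strictly once it is below $g_0$. This gives Part 3. ∎

**Lemma 5.** *Let $\alpha$ be continuous, and let $f$ be the right-continuous solution of $df+\alpha f\,dt=d\mu$ that vanishes for $t<0$. If $f$ has the alternating strict signs $\sigma_1,\dots,\sigma_n$ at $t_1<\dots<t_n$, then $\mu$ shows $\sigma_1\cdots\sigma_n$. If $f$ also vanishes at a later time, then $\mu$ has an $(n+1)$-alternation.*

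*Proof.* Take $t_0<0$ and put $F:=fe^{\int\alpha}$. Then $dF=e^{\int\alpha}d\mu$ and $\sigma_i(F(t_i)-F(t_{i-1}))>0$, so $\operatorname{supp}\mu^{\sigma_i}$ meets $(t_{i-1},t_i]$. A later zero gives one more increment, of sign $-\sigma_n$. ∎

A density that shows a word takes those signs at ordered points. Lemma 5 can therefore be applied successively to (2) and to the equations for $x$, $y$ and $z$.

## III. Extrema and Intersections

We first show that the number of extrema needed is determined by the number of intersections of the inputs.

**Lemma 6.** *Let $u$ and $v$ be safe with $\gamma(v)<\gamma(u)$. Then, for some $A\in(0,1)$, the measure $Av-u$ shows every pattern of interlaced extrema of $u$.*

*Proof.* By Lemma 4, for $A<1$ close to $1$ we have $\gamma(Av)<\gamma(u)$ and $g_{Av}>\lambda$ everywhere. So $g_u-g_{Av}$ is positive where $g_u=\gamma(u)$ and negative where $g_u=\lambda$. Apply Lemma 5 four times. ∎

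For the converse we construct a meal. The auxiliary set $\mathcal U$ below is needed only in Section VI.

**Lemma 7.** *Let $n\ge2$. Suppose $x_{v-u}$ has alternating strict signs $\sigma_1,\dots,\sigma_n$ on non-degenerate compact intervals $J_1<\dots<J_n$. Let $\mathcal U\supset\{u,v\}$ be a finite set of boluses, each agreeing with $u$ or with $v$ on $[0,\max J_n]$. After all are multiplied by a sufficiently large $\eta$, there are a meal and a number $\Gamma$ such that:*

1. *every member of $\mathcal U$ is safe;*
2. *those agreeing with $u$ have peak $\Gamma$ and the pattern $\sigma_1\cdots\sigma_n$;*
3. *those agreeing with $v$ have peak less than $\Gamma$.*

*Proof.* Multiply the boluses by $\eta$ and keep their names. There is $\kappa>0$, independent of $\eta$, with $\sigma_i(h_v-h_u)\ge\kappa\eta$ on each $J_i$. Put

$$w_0:=\max\Big\{E,\ \lambda\max_{\tilde u\in\mathcal U}h_{\tilde u}\Big\},\qquad\Gamma:=\frac{2\sup w_0}{h_0}.$$

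Then $\Gamma>g_0$ and $\Gamma=O(\eta)$. Since $\lambda h_0<E$, we have $w_0=E$ for large $t$.

Let $\ell_i:=\Gamma$ if $\sigma_i=+$, and $\ell_i:=\lambda$ otherwise. From the left end of $J_i$ until $g_u$ first equals $\ell_i$, set

$$w:=\tfrac12\,\ell_i\,(h_u+h_v).\tag{3}$$

At all other times set $w:=w_0$.

While $w=w_0$ we have $\lambda h_u\le w\le\Gamma h_u$, so $g_u$ stays in $[\lambda,\Gamma]$. While (3) is in force, the distance $f:=\sigma_i(\ell_i-g_u)\ge0$ satisfies

$$\dot f\le-h_uf-\tfrac12\ell_i\kappa\eta .$$

If $\sigma_i=+$, then $f$ reaches zero within time $2/(\kappa\eta)$. If $\sigma_i=-$, then $h_u\ge\kappa\eta$, so $f+\lambda/2$ decays at rate at least $\kappa\eta$. In this case $f$ reaches zero within time $\log(2\Gamma/\lambda)/(\kappa\eta)$. Both times tend to zero as $\eta\to\infty$, so each phase (3) ends inside its $J_i$. Hence $u$ is safe, with peak $\Gamma$ and the required pattern.

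In a phase with $\sigma_i=+$ we have $w_0<\Gamma h_0\le w<\Gamma h_v$. In a phase with $\sigma_i=-$ we have $\lambda h_v<w\le w_0$, and $w\ge\lambda\kappa\eta/2\ge E$ for large $\eta$. So $w$ is a meal, and

$$\lambda h_v\le w<\Gamma h_v\quad\text{at all times.}$$

It follows that $\lambda\le g_v<\Gamma$. As $g_v\to g_0$, we get $\gamma(v)<\Gamma$.

Any other $\tilde u\in\mathcal U$ has the response of $u$ or of $v$ up to $\max J_n$. Afterwards $\lambda h_{\tilde u}\le w<\Gamma h_{\tilde u}$, so the same conclusions hold. ∎

**Theorem 8.** *Let $\mathcal F$ be a family and $n\ge2$. If no difference of two members of $\mathcal F$ has an $n$-alternation, then the $n$-point test is valid on $\mathcal F$. The converse holds if $\mathcal F$ is closed under the stretches $t\mapsto\beta t$, $\beta\ge1$.*

*Proof.* The first claim follows from Lemma 6.

Suppose $\mu=v-u$ has an $n$-alternation, witnessed by test functions $f_i$. Let $\mu_\beta$ be its image under $t\mapsto\beta t$. As $\beta\to\infty$,

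$$\int f_i(t/\beta)\,x_{\mu_\beta}(t)\,dt=\iint f_i(s+r/\beta)K(r)\,dr\,d\mu(s)\longrightarrow\int K\cdot\int f_i\,d\mu .$$

So, for large $\beta$, the continuous function $x_{\mu_\beta}$ has alternating strict signs on intervals $J_i\subset\beta\operatorname{supp}f_i$. Lemma 7 gives a meal for which the test fails. ∎

## IV. Optimality of Shaped Pulses

**Definition 9 (Shape).** A *shape* is a finite positive measure $\varphi$ whose support has least point $0$ and greatest point $1$. The family $\mathcal P(\varphi)$ of *pulses* consists of the positive multiples of its images under $t\mapsto t'+\tau t$, where $t'\ge0$ and $\tau>0$. A pulse $v$ is *strictly nested* in $u$ if it starts later and ends earlier.

If $v$ is strictly nested in $u$ and has a large dose, then $u-v$ shows ${+}{-}{+}$. By Theorem 8, $\nu(\mathcal P(\varphi))\ge4$ for every shape.

**Definition 10 (Convex Flanks).** A shape has *convex flanks* if it is a positive continuous density on $(0,1)$ and there are $0\le m_1\le m_2\le1$ such that:

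1. $\varphi$ is constant on $(m_1,m_2)$;
2. $\varphi$ is $C^1$ on the *flanks* $(0,m_1)$ and $(m_2,1)$, with $\varphi'>0$ on the first and $\varphi'<0$ on the second;
3. on each non-empty flank, $R:=\varphi/|\varphi'|$ is convex and tends to zero at the outer end, that is, at $0$ or $1$ respectively.

For the rectangle both flanks are empty.

### A. Ratios of Pulses

Suppose $\varphi=e^\psi$ on $(0,1)$. An increasing affine change of time preserves sign words, so two pulses may be normalised to $u=\varphi$ and $v=A\,\varphi\circ T$, with $T$ increasing and affine. Put

$$L(t):=t-T(t),\qquad\Lambda:=\psi-\psi\circ T .$$

Then $v$ starts later than $u$ exactly when $L(0)>0$, and ends later exactly when $L(1)>0$. On the *overlap* $(0,1)\cap T^{-1}(0,1)$, the sign of $u-v$ is that of $\Lambda-\log A$.

Statements about $\psi'$ refer to the set on which it exists.

**Lemma 11.** *Let $\psi$ be locally Lipschitz on $(0,1)$. Let $\mathsf Q$ be one of the properties non-increasing, non-decreasing, quasi-concave or quasi-convex.*

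1. *If $L\psi'$ has $\mathsf Q$, then $\Lambda$ has $\mathsf Q$ on the overlap.*
2. *If $L$ is affine and $\psi-\psi\circ(\mathrm{id}-\varepsilon L)$ has $\mathsf Q$ for all small $\varepsilon>0$, then $L\psi'$ has $\mathsf Q$.*

*Proof.* For Part 2, divide by $\varepsilon$ and take the pointwise limit.

For Part 1 we may assume $L\not\equiv0$. Put $M:=L\psi'$. Since $L\circ T=T'L$, we have almost everywhere

$$\Lambda'(t)=\frac{M(t)-M(T(t))}{t-T(t)}.\tag{4}$$

This settles the monotone cases.

Let $M$ be quasi-concave, and suppose (4) is negative at $t_1$ and positive at $t_2>t_1$. Let $p_i<q_i$ be the points $t_i$ and $T(t_i)$ in increasing order. Then $p_1<p_2$, $q_1<q_2$, $M(p_1)>M(q_1)$ and $M(p_2)<M(q_2)$. Quasi-concavity at $p_1<q_1<q_2$ gives $M(q_1)\ge M(q_2)$. At $p_1<p_2<q_2$ it gives $M(p_2)\ge M(p_1)$. Thus

$$M(p_2)\ge M(p_1)>M(q_1)\ge M(q_2)>M(p_2),$$

which is impossible. So $\Lambda'$ never passes from negative to positive, and $\Lambda$ is quasi-concave. For the quasi-convex case use $-\psi$. ∎

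**Lemma 12.** *Let $\varphi$ have convex flanks and let $u,v\in\mathcal P(\varphi)$.*

1. *If $v$ starts and ends no earlier than $u$, then $u-v$ does not show ${-}{+}$.*
2. *If $v$ is strictly nested in $u$, then $u-v$ does not show ${-}{+}{-}$.*

*Consequently $u-v$ shows ${+}{-}{+}$ only if $v$ is strictly nested in $u$, and it never has a $4$-alternation.*

*Proof.* On the rising flank $R$ is convex with $R(0^+)=0$, so $R(t)/t$ is non-decreasing. Hence $t\psi'$, $\psi'$ and $(1-t)\psi'$ are positive and non-increasing there. By symmetry they are negative and non-increasing on the falling flank. They vanish in between, so all three are non-increasing on $(0,1)$. In particular $\psi$ is concave, and so locally Lipschitz.

*Part 1.* Here $L=L(0)(1-t)+L(1)t$ has non-negative coefficients, so $L\psi'$ is non-increasing. By Lemma 11 so is $\Lambda$. Also $u-v\ge0$ before $v$ starts, and $u-v\le0$ after $u$ ends.

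*Part 2.* Here $L$ is a positive multiple of $p-t$, for some $p\in(0,1)$. We show that $M:=(t-p)\psi'$ is quasi-concave.

If $m_1\le p\le m_2$, then $M$ is non-decreasing before $p$ and non-increasing after it. Suppose $p<m_1$. Then $M$ is non-positive and non-decreasing on $(0,p]$, positive on $(p,m_1)$, and non-positive and non-increasing on $[m_1,1)$. For $\ell>0$,

$$\{M\ge\ell\}=\{t\in(p,m_1):\ell R(t)\le t-p\},$$

which is an interval because $R$ is convex. So $M$ is quasi-concave. The case $p>m_2$ is symmetric.

By Lemma 11, $\Lambda$ is quasi-convex. Since $u-v\ge0$ off the overlap, the set where $u-v<0$ is an interval.

Finally, any two pulses fall under Part 1 or Part 2, possibly after being exchanged. This gives the last statement. ∎

### B. Characterisation

**Lemma 13.** *Let $\varphi$ be a shape. If $\varphi-A\varphi(\cdot-s)$ does not show ${+}{-}{+}{-}$ for any $A,s>0$, then $\varphi$ is a log-concave density.*

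*Proof.* Call the difference $\mu$. We have $0\in\operatorname{supp}\mu^+\subset[0,1]$ and $1+s\in\operatorname{supp}\mu^-\subset[s,1+s]$. If $\mu$ showed ${-}{+}$, it would therefore show ${+}{-}{+}{-}$. Hence there is $s_0$ such that $\mu^+$ is supported in $(-\infty,s_0]$ and $\mu^-$ in $[s_0,\infty)$.

The convolution of $\mu$ with a Gaussian of variance $\varepsilon$ has, at $t$, the sign of

$$\int e^{(r-s_0)t/\varepsilon}\,e^{-r^2/(2\varepsilon)}\,d\mu(r),$$

and this integral is non-increasing in $t$. Let $\Phi$ be the convolution of $\varphi$ with the same Gaussian. As $A$ is arbitrary, $\Phi(t)/\Phi(t-s)$ is non-increasing for each $s>0$. So $\Phi$ is log-concave.

A probability measure on $\mathbb R$ that is a weak limit of log-concave densities is a point mass or has a log-concave density [11]. Letting $\varepsilon\to0$ completes the proof. ∎

**Theorem 14.** *Let $\varphi$ be a shape. The four-point test is valid on $\mathcal P(\varphi)$ if and only if $\varphi$ has convex flanks.*

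*Proof.* Sufficiency follows from Lemma 12 and Theorem 8.

Suppose the test is valid. By Theorem 8, no difference of pulses has a $4$-alternation. By Lemma 13, $\varphi=e^\psi$ with $\psi$ concave on $(0,1)$. Take $T=\mathrm{id}-\varepsilon L$, where $L$ is affine with $L(0)>0$ and $\varepsilon$ is small.

If $L(1)>0$, then $u-v$ is positive before the overlap and negative after it. It cannot show ${-}{+}$ on the overlap for any $A$, so $\Lambda$ is non-increasing. If $L(1)<0$, then $u-v$ is positive on both sides of the overlap. It cannot show ${-}{+}{-}$ there, so $\Lambda$ is quasi-convex.

Apply Part 2 of Lemma 11 and take limits in $L$. We find that $t\psi'$ and $(1-t)\psi'$ are non-increasing, and that $(t-p)\psi'$ is quasi-concave for every $p\in[0,1]$. These conditions are invariant under $t\mapsto1-t$.

By concavity, $\psi'$ is positive on some $(0,m_1)$, zero on $(m_1,m_2)$ and negative on $(m_2,1)$. It is enough to treat the rising flank. There $R=1/\psi'$ and $R(t)/t$ is non-decreasing, so $R(0^+)=0$.

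Let $t_1<t_2<t_3$ be points of this flank at which $\psi'$ exists. Because $R(t)/t$ is non-decreasing, the chord of $R$ through $t_1$ and $t_3$ has the form $(t-p)/\ell$, with $\ell>0$ and $0\le p<t_1$. Thus $(t-p)\psi'$ equals $\ell$ at $t_1$ and $t_3$, and so is at least $\ell$ at $t_2$. That is, $R(t_2)$ lies on or below the chord.

Hence $R$ is convex on a set of full measure, and extends to a positive continuous convex function on the flank. As $\psi'=1/R$ almost everywhere, $\psi$ is $C^1$ there. ∎

**Remark 15.** The three-point test of [2] is valid on the pulses of each fixed duration if and only if $\varphi$ is log-concave. For equal durations $L$ is constant, so sufficiency follows as in Part 1 of Lemma 12. Necessity follows from Lemma 13, because the proof of Theorem 8 stretches both pulses equally. Section VI shows that freeing the duration imposes a strictly stronger condition.

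### C. Optimal Duration

Let $\gamma^*(\tau)$ be the infimum of $\gamma(u)$ over the safe pulses of duration $\tau$.

**Theorem 16.** *Let $\varphi$ have convex flanks and fix a meal.*

1. *Let $u,v$ be safe pulses with $\gamma(v)<\gamma(u)$. If $u$ has the pattern ${-}{+}{-}$, then $v$ is strictly nested in $u$. If $u$ has the pattern ${+}{-}{+}$, then $u$ is strictly nested in $v$.*
2. *The function $\gamma^*$ is quasi-convex.*

*Proof. Part 1.* Combine Lemmas 6 and 12.

*Part 2.* Suppose $\tau_1<\tau_2<\tau_3$, and that safe pulses $v_1,v_3$ of durations $\tau_1,\tau_3$ both have peak below $\gamma^*(\tau_2)$. For $s\ge0$, let $u_s$ be the proper pulse of duration $\tau_2$ delivered at $s$.

The peak of $u_s$ exceeds $g_0$ and so is attained. Thus $u_s$ has the pattern ${+}{-}$ or ${-}{+}$. If it had both, it would have three interlaced extrema. By Part 1, $v_1$ and $v_3$ would then be both longer or both shorter than $u_s$. So it has exactly one.

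By Lemma 4 the proper dose is continuous in $s$, and so $g_{u_s}$ is continuous in $s$ in the uniform norm. Since $g_{u_s}$ tends to $g_0\in(\lambda,\gamma(u_s))$, the extremal times are locally bounded in $s$. Each of the two patterns therefore occurs on a closed set of $s$. By connectedness, one of them occurs for all $s$.

When $u_s$ starts together with $v_1$, Lemma 6 and Part 1 of Lemma 12 exclude ${-}{+}$. When it starts together with $v_3$, they exclude ${+}{-}$. This is a contradiction. ∎

The test is also necessary, apart from degeneracies caused by causality. Let $\theta\in[0,1]$ be the largest number such that $\varphi$ is a multiple of a power of $t$ on $(0,\theta)$.

**Proposition 17.** *Let $\varphi$ have convex flanks. Suppose $u$ is optimal in $\mathcal P(\varphi)$, $t'>0$, and $g_u<\gamma(u)$ on $[0,t']$. Then $u$ has four interlaced extrema, or three that all lie in $(t',t^*]$, where $t^*:=t'+\theta\tau$. In particular it has four if $\theta=0$.*

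*Proof.* For a constant $C$ and an affine $L$, put $u_\varepsilon:=(1+\varepsilon C)\,u\circ(\mathrm{id}+\varepsilon L)$. This is a pulse for small $\varepsilon$. Its distributional derivative at $\varepsilon=0$ is $\xi:=Cu+Lu'$, which is a finite measure because $u$ is bounded and unimodal. By Lemma 12, $\xi$ has no $4$-alternation. As $K'$ is uniformly continuous, (2) gives, uniformly in time,

$$g_{u_\varepsilon}=g_u-\varepsilon\Delta_\xi+o(\varepsilon),\qquad\dot\Delta_\xi+h_u\Delta_\xi=g_ux_\xi,\qquad\Delta_\xi=0\text{ on }[0,t'].$$

We claim that, if $(C,L)\ne0$, then $\Delta_\xi$ has no three zeros $t'<s_1<s_2<s_3$ with $s_3>t^*$.

Suppose it has, and put $s_0:=t'$. On each $(s_{j-1},s_j)$, the function $x_\xi$ either changes sign or vanishes identically. By Lemma 5 it cannot change sign on all three. So it vanishes on some $(s_{j-1},s_j)$, and so do the responses of $y$ and $z$ to $\xi$. The restriction of $\xi$ to $[0,s_j)$ therefore has compactly supported responses. If this restriction were non-zero, three applications of the last part of Lemma 5 would give it a $4$-alternation. Hence $Cu+Lu'=0$ near $t'$.

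If $L(t')\ne0$, this is a regular linear equation, which forces $u=0$ near $t'$. So $L(t')=0$. Also $L\not\equiv0$, since otherwise $C=0$. Thus $u$ begins as a multiple of some $(t-t')^p$, and $\xi$ is a non-zero multiple of $pu-(t-t')u'$. Since $t\psi'$ is non-increasing, the latter measure is non-negative and its support starts at $t^*$. (If $\theta=1$ it is an atom at $t^*$.) So $\Delta_\xi(s_3)\ne0$, which proves the claim.

The pairs $(C,L)$ form a three-dimensional space. By the claim, $\Delta_\xi$ can be prescribed freely at any three such points. Given $t'<s_1<s_2$ with $s_2>t^*$, there is therefore a $\Delta_\xi$ whose only zeros in $(t',\infty)$ are $s_1$ and $s_2$. It changes sign at both. Otherwise a small perturbation would keep one zero and split the other in two.

Now suppose the conclusion fails. The times at which $g_u\in\{\lambda,\gamma(u)\}$ form a compact subset of $(t',\infty)$. It consists of at most three consecutive groups, on each of which $g_u$ is constant. A third group, if present, starts after $t^*$.

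Choose $s_1<s_2$, with $s_2>t^*$, to separate the groups, placing any spare point after the last group. With a suitable choice of sign, $\Delta_\xi$ is positive where $g_u=\gamma(u)$ and negative where $g_u=\lambda$. For small $\varepsilon>0$, the pulse $u_\varepsilon$ is then safe and has a lower peak. This contradicts optimality. ∎

## V. Application to Dual-Wave Inputs

Let $\mathcal D(\varphi)$ consist of the boluses $\alpha\delta_{t'}+u$, where $\alpha\ge0$ and $u\in\mathcal P(\varphi)$ is delivered at $t'$. The injection adds one parameter, and it reverses the convexity condition.

**Theorem 18.** *Let $\varphi$ be a shape with no atom at $0$. Then $\nu(\mathcal D(\varphi))\ge5$. Equality holds if and only if $\varphi$ is a density on $(0,1)$ that is either constant, or positive and $C^1$ with $\varphi'<0$ and $R=\varphi/|\varphi'|$ concave.*

*Proof.* Take $0<s<1$, $\alpha$ large and $\varepsilon$ small. Then $\varphi-\alpha\delta_s-\varepsilon\varphi(\cdot-s)$ shows ${+}{-}{+}{-}$, so $\nu\ge5$. By Theorem 8, it remains to decide when no difference has a $5$-alternation.

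*Part 1: sufficiency.* Suppose $R$ is positive and concave. Then $t/R$ is non-decreasing and $(1-t)/R$ is non-increasing. So $L\psi'=-L/R$ is non-decreasing when $L(0)\ge0\ge L(1)$. When $L(0),L(1)\ge0$ it is quasi-concave, because $\{L\le\ell R\}$ is an interval for every $\ell\ge0$. Both statements are trivial for constant $\varphi$.

Normalise the inputs so that $u$ occupies $[0,1]$ and $v$ starts at $s\ge0$. If $s=0$, label them so that $v$ ends no later than $u$. We apply Lemma 11 to their pulse parts.

If $v$ ends no later than $u$, then $\Lambda$ is non-decreasing. So $u-v$ is non-negative before $s$ and does not show ${+}{-}$ on $(s,\infty)$. Its atom at $s$ is non-positive unless $s=0$. Every alternating word it shows is thus contained in ${+}{-}{+}$.

If $v$ ends later, then $s>0$ and $\Lambda$ is quasi-concave. So $u-v$ is non-negative before $s$, has a non-positive atom at $s$, and is positive on at most one interval thereafter. Every alternating word it shows is contained in ${+}{-}{+}{-}$.

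*Part 2: regularity.* Suppose there is no $5$-alternation. Let $S(t):=s+\kappa t$, with $0<s<1$ and $\kappa>0$, and let $\varphi_S$ be the image of $\varphi$ under $S$. For large $\alpha$, the measure $\varphi-\alpha\delta_s-A\varphi_S$ shows ${+}{-}$ at the points $0$ and $s$. Hence, for every $A>0$:

- (a) $\varphi-A\varphi_S$ does not show ${+}{-}{+}$ on $(s,\infty)$;
- (b) if $s+\kappa<1$, it does not show ${+}{-}$ on $(s,s+\kappa]$.

Here (b) follows from (a), since the point $1$ supplies a final $+$.

As $A$ is arbitrary, (b) gives, for intervals $I<J$ in $(0,1]$ and $0<s<1-\kappa$,

$$\varphi(S(I))\,\varphi(J)\le\varphi(S(J))\,\varphi(I).\tag{5}$$

By Fubini's theorem and dominated convergence,

$$\lim_{\kappa\to0}\frac1\kappa\int_0^{1-\kappa}\varphi(s+\kappa I)\,ds=|I|\,\varphi((0,1)).$$

Moreover $\varphi((0,1))>0$, because $0$ is in the support but is not an atom. Integrating (5) therefore gives $|I|\varphi(J)\le|J|\varphi(I)$. So the distribution function of $\varphi$ is concave on $[0,1]$. Thus $\varphi$ is a non-increasing density, positive on $(0,1)$, which we take to be right-continuous.

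Put $\psi:=\log\varphi$. Shrinking $I$ and $J$ to points in (5) shows that $\psi$ drops over $S(I)$ by no more than it drops over $I$, for every compact interval $I\subset(0,1)$.

Fix a small $\kappa$, and let $I'\subset(\kappa,1-\kappa)$ be a compact interval of length $\kappa\ell$, where $\ell\le1/4$. The interval $[1/4,3/4]$ contains at least $1/(4\ell)$ non-overlapping intervals of length $\ell$. Each is mapped onto $I'$ by some $S$ with $0<s<1-\kappa$. So the drop over $I'$ is at most $4\ell\,(\psi(1/4)-\psi(3/4))$. Hence $\psi$ is locally Lipschitz.

*Part 3: concavity.* By (a), (b) and Part 2 of Lemma 11, $L\psi'$ is quasi-concave when $L(0)>0$, and non-decreasing when $L(0)>0>L(1)$. Taking limits, both statements hold with weak inequalities.

In particular, $t|\psi'|$ is non-decreasing and $(1-t)|\psi'|$ is non-increasing. So, for $r<t$,

$$\frac rt\,|\psi'(r)|\le|\psi'(t)|\le\frac{1-r}{1-t}\,|\psi'(r)|.$$

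Thus $\psi'$ extends continuously to $(0,1)$, and is either identically zero or everywhere negative. In the first case $\varphi$ is constant.

In the second case, let $L$ be the chord of $R$ through $t_1<t_3$. Since $R(t)/t$ is non-increasing, $L(0)\ge0$. The quasi-concave function $L\psi'=-L/R$ equals $-1$ at $t_1$ and $t_3$, so $L\le R$ between them. Hence $R$ is concave. ∎

**Corollary 19.** *A shape satisfies both $\nu(\mathcal P(\varphi))=4$ and $\nu(\mathcal D(\varphi))=5$ if and only if it is a multiple of $(1-t)^p$ for some $p\ge0$. The only symmetric such shape is the rectangle.*

*Proof.* By Theorems 14 and 18, a non-constant shape qualifies exactly when it is decreasing and $R$ is both convex and concave on $(0,1)$, with $R(1^-)=0$. That is, $R=(1-t)/p$ for some $p>0$. ∎

## VI. Examples

In the following table $p,q>0$, $m:=p/(p+q)$ and $0<\varepsilon<1$.

| Shape on $(0,1)$ | $R$ on the flanks | $\nu(\mathcal P(\varphi))$ |
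|---|---|---|
| rectangle | no flanks | 4 |
| triangle or flat-topped trapezoid | $t$ and $1-t$ | 4 |
| $\sin^p\pi t$ | $\lvert\tan\pi t\rvert/(p\pi)$ | 4 |
| $t^p(1-t)^q$ | $t(1-t)/\big((p+q)\lvert t-m\rvert\big)$ | 4 |
| $1-\varepsilon t$ | $1/\varepsilon-t$ | 5 |
| $e^{-\varepsilon t}$ | $1/\varepsilon$ | 5 |

In the fourth row, $R$ is on each flank an affine function plus a positive multiple of $1/|t-m|$, so it is convex. The third and fourth rows have $\theta=0$. For them, four extrema are also necessary under the hypotheses of Proposition 17.

In the last two rows $R(1^-)\ne0$, so the four-point test fails. Five points suffice because $R$ is concave and $\mathcal P(\varphi)\subset\mathcal D(\varphi)$.

The extra intersection can be seen directly. The pulses $u=1-t/2$ on $(0,1)$ and $v=\frac34(1.6-t)$ on $(0.6,1.1)$ have the same shape. Their difference changes sign at $0.6$, $0.8$ and $1$.

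The search over durations in [1] relies on $\gamma^*$ having a single valley. This too can fail for shapes close to the rectangle.

**Proposition 20.** *For $\varepsilon>0$ let $\varphi_\varepsilon(t):=t^\varepsilon\exp\big(\tfrac\varepsilon2\sin\log t\big)$ on $(0,1)$. These shapes are log-concave, and tend to the rectangle in $L^1$ as $\varepsilon\to0$. For every $\varepsilon>0$:*

1. *$\nu(\mathcal P(\varphi_\varepsilon))=\infty$;*
2. *for every $N\ge1$ there are a meal and durations $\tau_0<\dots<\tau_{2N}$ such that $\gamma^*(\tau_i)<\gamma^*(\tau_j)$ whenever $i$ is odd and $j$ is even.*

*Proof.* We have $t^2\psi''=-\varepsilon\big(1+\frac12\cos\log t+\frac12\sin\log t\big)<0$, which gives log-concavity. The limit follows by dominated convergence.

Consider the pulses

$$u_j(t):=e^{\varepsilon\pi j}\varphi_\varepsilon(e^{-\pi j}t)=t^\varepsilon\exp\big((-1)^j\tfrac\varepsilon2\sin\log t\big),\qquad0<t<e^{\pi j}.$$

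On $(0,1)$, those of even index agree with $u_0$ and those of odd index agree with $u_1$. The difference $u_1-u_0$ changes sign infinitely often there, so Part 1 follows from Theorem 8.

For Part 2, stretch $u_0,\dots,u_{2N}$ by a common large factor $\beta$. As in the proof of Theorem 8, $x_{u_1-u_0}$ then has the signs ${+}{-}{+}$ on three intervals in $(0,\beta)$. Apply Lemma 7 with $\mathcal U=\{u_0,\dots,u_{2N}\}$.

The pulses of even index have peak $\Gamma$ and three interlaced extrema. By Remark 15, each is optimal for its duration. The pulses of odd index are safe and have peak below $\Gamma$. Take $\tau_j:=\beta e^{\pi j}$. ∎

## VII. Conclusions and Further Work

When dose and duration are unrestricted, the number of interlaced extrema that certifies optimality depends only on the shape of the bolus. It is independent of the model constants and of the lower bound. The least possible number is four for a pulse and five for a dual wave. These values are attained under opposite convexity conditions on $\varphi/|\varphi'|$, which hold together only for the power tapers.

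Three questions remain open.

- We have shown that convex flanks make $\gamma^*$ quasi-convex for every meal, and that log-concavity does not. We have not shown that convex flanks are necessary for this.
- If doses, durations and meals are bounded, the sufficiency results still hold, but further shapes may pass the tests.
- Shapes with an infinite tail need a different argument, since Lemma 13 uses both ends of the pulse.
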